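\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\AL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\bR}{\mathbb R}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\xnf}{x_{\mathbf{nf}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dom}{\mathrm{dom}}

\title{A short complexity proof for a first-order method for nonconvex-strongly-concave constrained minimax optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu and Mei showed that a first-order augmented Lagrangian method finds an $\cO(\varepsilon)$-KKT point of a nonconvex-strongly-concave constrained minimax problem in $\cO(\varepsilon^{-3.5}\log\varepsilon^{-1})$ operations. We give a short proof of their theorem for the same method, under the same assumptions and with constants that are no larger. It rests on two inequalities. The first controls the multipliers of the maximization part. The second bounds both the number of proximal steps and the infeasibility of the minimization part.
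\end{abstract}

\section{Introduction}

This paper concerns the constrained minimax problem
\begin{equation}\label{prob}
\min_{c(x)\le0}\ \max_{d(x,y)\le0}\ \{F(x,y):=f(x,y)+p(x)-q(y)\}
\end{equation}
in the setting of Lu and Mei \cite{LM}. Write $\X=\dom\,p$ and $\Y=\dom\,q$.

\begin{assumption}\label{a1}
\begin{enumerate}[label=(\roman*)]
\item The functions $p$ and $q$ are proper, closed and convex, with exactly computable proximal operators and compact domains $\X\subset\bR^n$ and $\Y\subset\bR^m$.
\item On $\X\times\Y$, the function $f$ is $L_{\nabla f}$-smooth, and it is $\sigma$-strongly concave in $y$ with $\sigma>0$.
\item On $\X$, the map $c=(c_1,\dots,c_{\tilde n})$ is $L_c$-Lipschitz and $L_{\nabla c}$-smooth. On $\X\times\Y$, the map $d=(d_1,\dots,d_{\tilde m})$ is $L_d$-Lipschitz and $L_{\nabla d}$-smooth, and each $d_i$ is convex in $y$.
\end{enumerate}
\end{assumption}

As in \cite{LM}, this assumption is understood to include that $F$ is bounded on $\X\times\Y$, and that $\|\nabla c\|\le L_c$ and $\|\nabla d\|\le L_d$ there.

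Minimax problems with coupled linear constraints were studied in \cite{DWZ,THZ}. For \eqref{prob} with $f(x,\cdot)$ merely concave, Lu and Mei \cite{LM0} introduced a first-order augmented Lagrangian (AL) method with operation complexity $\cO(\varepsilon^{-4}\log\varepsilon^{-1})$. In \cite[Theorem 2]{LM} they obtained $\cO(\varepsilon^{-3.5}\log\varepsilon^{-1})$ under strong concavity. Since then, convex-concave problems with functional constraints have been treated in \cite{XY}, and stochastic problems with coupled constraints in \cite{CZZZ}. Zhang, Zhang, Xu and Dai \cite{ALDER} reached $\cO(\varepsilon^{-3.5})$ with a different, single-loop method. Their problem has no constraint $c(x)\le0$, and its $p$ and $q$ are indicator functions, so their result does not contain that of \cite{LM}.

The only proof of \cite[Theorem 2]{LM} that we know is the original one. It uses an intermediate complexity theorem and eight lemmas, and for the proofs of four of these it refers to \cite[Lemmas 5--8]{LM0}. Our contribution is a complete and much shorter proof, which differs from it as follows.

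\begin{itemize}
\item Descent of the inexact proximal steps is obtained from a single chain of comparisons of function values. We do not track exact maximizers or differentiate a max-function.
\item All bounds on the multipliers of $d$ come from one scalar inequality, \eqref{key1}. It takes the place of the separate estimates in \cite[Lemmas 3--5]{LM}.
\item The maximum of the AL function over $y$ equals the penalty term of $c$ up to a bounded error. This gives one inequality, \eqref{key2}, which contains both the step count and near feasibility. The constrained value function and the optimal solutions of \eqref{prob} play no role.
\end{itemize}

We quote one result, namely the published operation count \cite[Theorem 1]{LM0} of the subroutine that the method calls on strongly-convex-strongly-concave problems. It involves neither nonconvexity nor the constraints $c$ and $d$, and \cite{LM} imports it in the same way.

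The ingredients have precedents. Testing stationarity at a Slater point is classical. As we recall it, this device is also used in \cite{LM0}, and an inequality of the type \eqref{key1} underlies the multiplier bound of Kong, Melo and Monteiro \cite{KMM} for minimization problems. The proximal point reduction is standard \cite{LJJ,ZYGKH}, and so is measuring its error by a saddle gap (see, e.g., \cite{Wu}). The use of a nearly feasible point to bound the initial AL value comes from \cite{LM0,LM}. Our use of the constraint qualification on $c$, and the passage from bounded multipliers to small residuals, follow \cite[Lemma 8]{LM}; see also \cite[Lemma 10]{ALDER}.

Subsection \ref{notation} fixes notation. Section \ref{sec:unc} describes the method for the AL subproblems. Section \ref{sec:main} describes the AL method and states the main theorem. The proofs are in Section \ref{sec:proofs}, and the quoted result is stated in Appendix \ref{app}.

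\subsection{Notation and terminology}\label{notation}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $[\cdot]_+$ for the componentwise positive part. For scalars, $(b)_+=\max\{b,0\}$ and $\lceil b\rceil_+=(\lceil b\rceil)_+$. The projection onto $\mathbb B_\Lambda^+=\{\lambda\ge0:\|\lambda\|\le\Lambda\}$ is $\Pi_{\mathbb B_\Lambda^+}$. A map is $\ell$-smooth if its derivative is $\ell$-Lipschitz. The columns of $\nabla c$ and $\nabla d$ are the gradients of the components of $c$ and $d$.

The diameters of $\X$ and $\Y$ are $D_\bx$ and $D_\by$. With all extrema taken over $\X\times\Y$, let
\[
c_{\rm hi}=\max\|c\|,\quad d_{\rm hi}=\max\|d\|,\quad F_{\rm hi}=\sup F,\quad F_{\rm low}=\inf F,\quad \Delta=F_{\rm hi}-F_{\rm low}.
\]
The tangent cone $\mathcal T_\X(x)$ of the convex set $\X$ is the closed cone generated by $\X-x$. If $H(x,y)=h(x,y)+p(x)-q(y)$ with $h$ smooth, then $\partial_xH=\nabla_xh+\partial p$ and $\partial_yH=\nabla_yh-\partial q$.

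\begin{defi}
A pair $(x,y)\in\X\times\Y$ is an $\epsilon$-stationary point of $H$ if both $\partial_xH(x,y)$ and $\partial_yH(x,y)$ contain a vector of norm at most $\epsilon$.
\end{defi}

\section{A first-order method for nonconvex-strongly-concave unconstrained minimax optimization}\label{sec:unc}

This section recalls the method of \cite{LM} for the problem
\[
\min_x\max_y\ \{H(x,y):=h(x,y)+p(x)-q(y)\},
\]
where $h$ is $\ell$-smooth on $\X\times\Y$ and $\sigma$-strongly concave in $y$. For any $u$, the function $h(x,y)+\ell\|x-u\|^2$ is $\ell$-strongly convex in $x$, $\sigma$-strongly concave in $y$ and $3\ell$-smooth. Let $\cS$ denote the solver of Appendix \ref{app}, run with these three constants. The following is \cite[Algorithm 1]{LM} with its parameter $\hat\epsilon_0$ equal to $\epsilon/2$, which is the value used by the AL method.

\begin{algorithm}[H]
\caption{The inexact proximal point method of \cite{LM}}\label{alg1}
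\begin{algorithmic}[1]
\REQUIRE $H$, $\ell$, $\epsilon>0$ and $(u^0,w^0)\in\X\times\Y$.
\FOR{$t=0,1,\dots$}
\STATE Let $H_t(x,y)=H(x,y)+\ell\|x-u^t\|^2$ and $\eta_t=\epsilon/(2(t+1))$.
\STATE Run $\cS$ from $(u^t,w^t)$ to obtain an $\eta_t$-stationary point $(u^{t+1},w^{t+1})$ of $H_t$.
\STATE If $\|u^{t+1}-u^t\|\le\epsilon/(4\ell)$, stop and return $(u^{t+1},w^{t+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

To record the cost of a step, put $\kappa(\ell)=\max\{2,\sqrt{\ell/(2\sigma)}\}$, $a(\ell)=\max\{1,\sqrt{\ell/(8\sigma)}\}$ and
\begin{equation}\label{G}
G(\ell,\omega)=64\,a(\ell)\cdot\ell\cdot\big(9\max\{1,\ell/\sigma\}+3\big)^2\cdot\big[(2+a(\ell))\ell D_\bx^2+\max\{2\sigma,\ell/4\}D_\by^2+2a(\ell)\omega\big].
\end{equation}
Let $\omega\ge\min_x\max_yH_t-\inf_{\X\times\Y}H_t$. By Appendix \ref{app}, step $t$ evaluates each of $\nabla h$ and the proximal operators of $p$ and $q$ at most
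\begin{equation}\label{cost}
3397\,\big\lceil\kappa(\ell)\log\big(G(\ell,\omega)\,(t+1)^2\epsilon^{-2}\big)\big\rceil_+
\end{equation}
times. The other facts we need about Algorithm \ref{alg1} are proved in Subsection \ref{sec:pf1}.

\begin{thm}[Descent of Algorithm \ref{alg1}]\label{descent}
Let $\Phi(x)=\max_yH(x,y)$. Every iterate $u^j$ of Algorithm \ref{alg1} satisfies
\begin{equation}\label{desc}
\Phi(u^j)+\ell\sum_{t<j}\|u^{t+1}-u^t\|^2\le\Phi(u^0)+\frac{\epsilon^2}{4}\big(\sigma^{-1}+\ell^{-1}\big).
\end{equation}
If the algorithm stops, it returns an $\epsilon$-stationary point of $H$.
\end{thm}

\section{A first-order augmented Lagrangian method and its complexity}\label{sec:main}

This section recalls \cite[Algorithm 2]{LM} and states its complexity. The remaining assumptions of \cite{LM} provide a nearly feasible point and a constraint qualification for each of $c$ and $d$.

\begin{assumption}\label{a2}
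For the given $\varepsilon\in(0,1)$, a point $\xnf\in\X$ with $\|[c(\xnf)]_+\|\le\sqrt\varepsilon$ is available.
\end{assumption}

\begin{assumption}\label{a3}
There are constants $\delta_c,\theta,\delta_d>0$ and $L_F$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $x\in\X$ and $\|[c(x)]_+\|\le\theta$, then some unit vector $v\in\mathcal T_\X(x)$ satisfies $\langle v,\nabla c_i(x)\rangle\le-\delta_c$ for all $i$ with $c_i(x)\ge-\theta$.
\item Every $x\in\X$ admits a point $\hat y_x\in\Y$ with $d_i(x,\hat y_x)\le-\delta_d$ for all $i$.
\item For every $y\in\Y$, the function $F(\cdot,y)$ is $L_F$-Lipschitz on $\X$.
\end{enumerate}
\end{assumption}

Given multipliers $\lambda^k_\bx,\lambda^k_\by\ge0$ and a penalty parameter $\rho_k>0$, define
\begin{gather*}
P_k(x)=\frac{\|[\lambda^k_\bx+\rho_kc(x)]_+\|^2}{2\rho_k},\qquad
Q_k(x,y)=\frac{\|[\lambda^k_\by+\rho_kd(x,y)]_+\|^2}{2\rho_k},\qquad
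\AL_k=F+P_k-Q_k,\\
L_k=L_{\nabla f}+\rho_kL_c^2+(\rho_kc_{\rm hi}+\|\lambda^k_\bx\|)L_{\nabla c}+\rho_kL_d^2+(\rho_kd_{\rm hi}+\|\lambda^k_\by\|)L_{\nabla d}.
\end{gather*}
The AL function of \cite{LM} differs from $\AL_k$ by an additive constant, which has no effect on the iterates.

\begin{algorithm}[H]
\caption{The first-order AL method of \cite{LM}}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $\varepsilon,\tau\in(0,1)$, $\Lambda>0$, $\lambda^0_\bx\in\mathbb B^+_\Lambda$, $\lambda^0_\by\ge0$, $(x^0,y^0)\in\X\times\Y$ and $\xnf$. Put $\epsilon_k=\tau^k$ and $\rho_k=\tau^{-k}$.
\FOR{$k=0,1,\dots$}
\STATE Let $x^k_{\rm init}$ minimize $F(\cdot,y^k)+P_k$ over $\{x^k,\xnf\}$, with ties resolved in favor of $x^k$.
\STATE Run Algorithm \ref{alg1} with $H=\AL_k$, $\ell=L_k$, $\epsilon=\epsilon_k$ and $(u^0,w^0)=(x^k_{\rm init},y^k)$. Call its output $(x^{k+1},y^{k+1})$.
\STATE Put $\lambda^{k+1}_\bx=\Pi_{\mathbb B^+_\Lambda}(\lambda^k_\bx+\rho_kc(x^{k+1}))$ and $\lambda^{k+1}_\by=[\lambda^k_\by+\rho_kd(x^{k+1},y^{k+1})]_+$.
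\STATE If $\epsilon_k\le\varepsilon$, stop and return $(x^{k+1},y^{k+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{rem}
The function $h=f+P_k-Q_k$ meets the requirements of Section \ref{sec:unc} with $\ell=L_k$. Indeed,
\begin{equation}\label{grad}
\nabla P_k=\nabla c\,[\lambda^k_\bx+\rho_kc]_+,\qquad \nabla Q_k=\nabla d\,[\lambda^k_\by+\rho_kd]_+.
\end{equation}
In $\nabla P_k$, the first factor is bounded by $L_c$ and is $L_{\nabla c}$-Lipschitz, while the second is bounded by $\|\lambda^k_\bx\|+\rho_kc_{\rm hi}$ and is $\rho_kL_c$-Lipschitz. The analogous bounds hold for $\nabla Q_k$, so $h$ is $L_k$-smooth. Also, $Q_k(x,\cdot)$ is convex because $b\mapsto(b)_+^2$ is convex and nondecreasing. Hence $h$ is $\sigma$-strongly concave in $y$.
\end{rem}

We can now state the main theorem, which is proved in Subsection \ref{sec:pf2}.

\begin{thm}[Complexity of Algorithm \ref{alg2}]\label{main}
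Let Assumptions \ref{a1}, \ref{a2} and \ref{a3} hold. Put $K=\lceil\log\varepsilon/\log\tau\rceil$ and
\begin{gather*}
A=\|\lambda^0_\by\|^2+\frac{2(\Delta+D_\by)}{1-\tau},\qquad B=4\Delta+\Lambda^2+2\Lambda+\tau^{-1}+A,\\
L=L_{\nabla f}+L_c^2+(c_{\rm hi}+\Lambda)L_{\nabla c}+L_d^2+(d_{\rm hi}+\sqrt A)L_{\nabla d},\\
T=8BL+4L/\sigma+5,\qquad M=G(L,\Delta+A+d_{\rm hi}^2),\\
r_\by=2\delta_d^{-1}(\Delta+D_\by),\qquad r_\bx=\delta_c^{-1}(L_F+L_dr_\by+1).
\end{gather*}
Assume that
\begin{equation}\label{cond}
\varepsilon^{-1}\ge\max\left\{\frac\Lambda\theta,\ \frac{B+(\sigma^{-1}+L_c^{-2})/2}{\theta^2},\ \frac{4A}{\delta_d^2\tau}\right\}.
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item Algorithm \ref{alg2} stops after $K+1$ iterations. Its output $(x,y)=(x^{K+1},y^{K+1})$ and the multipliers $\mu_\bx=[\lambda^K_\bx+\rho_Kc(x)]_+$ and $\mu_\by=\lambda^{K+1}_\by$ satisfy
\begin{gather}
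\dist\big(0,\partial_xF(x,y)+\nabla c(x)\mu_\bx-\nabla_xd(x,y)\mu_\by\big)\le\varepsilon,\label{kkt1}\\
\dist\big(0,\partial_yF(x,y)-\nabla_yd(x,y)\mu_\by\big)\le\varepsilon,\label{kkt2}\\
\|[c(x)]_+\|\le\varepsilon r_\bx,\qquad|\langle\mu_\bx,c(x)\rangle|\le\varepsilon r_\bx\max\{r_\bx,\Lambda\},\label{kkt3}\\
\|[d(x,y)]_+\|\le\varepsilon r_\by,\qquad|\langle\mu_\by,d(x,y)\rangle|\le\varepsilon r_\by^2.\label{kkt4}
\end{gather}
\item Each of $\nabla f$, $\nabla c$, $\nabla d$ and the proximal operators of $p$ and $q$ is evaluated at most $N$ times, where
\[
N=\frac{3397\,\kappa(L)\,T\,\Gamma}{1-\tau^{7/2}}\,(\tau\varepsilon)^{-7/2},\qquad
\Gamma=13K\log(1/\tau)+(\log M)_++2\log T+1.
\]
\end{enumerate}
\end{thm}

In the terminology of \cite{LM0,LM}, the output is thus an $\cO(\varepsilon)$-KKT point of \eqref{prob}, and it is found in $\cO(\varepsilon^{-3.5}\log\varepsilon^{-1})$ operations.

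\begin{rem}
Theorem \ref{main} implies \cite[Theorem 2]{LM}, including its constants. Written with our $A$ and $B$, that statement differs from ours only as follows.
\begin{enumerate}[label=(\roman*)]
\item Its version of \eqref{cond} has $L_c^{-2}+\sigma^{-2}L$ in place of $(\sigma^{-1}+L_c^{-2})/2$. This is more restrictive, since $2\sigma^{-1}\le L_c^{-2}+\sigma^{-2}L_c^2$ and $L_c^2\le L$.
\item Its last bound in \eqref{kkt4} is $\varepsilon r_\by\max\{r_\by,\|\lambda^0_\by\|\}$.
\item Its $N$ has $T'=\lceil8BL+8(1+L^2/\sigma^2)\rceil$ in place of $T$, and $20K\log(1/\tau)+2(\log M')_++2+2\log(2T')$ in place of $\Gamma$, where\footnote{The formula printed in \cite[(29)]{LM} has two misprints: $81$ for $9L^2$, and a factor $\rho_k$, with $k$ unspecified, in front of $d_{\rm hi}^2$. We give the constant that the proof in \cite{LM} derives and uses.}
\begin{align*}
M'={}&\frac{64\,a(L)}{L_c^2}\left(\frac{9L^2}{\min\{L_c^2,\sigma\}}+3L\right)^2\Big[(2+a(L))LD_\bx^2+\max\{2\sigma,L/4\}D_\by^2\\
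&\qquad+2a(L)\big(\Delta+\tfrac12\Lambda^2+\tfrac32A+d_{\rm hi}^2+LD_\bx^2\big)\Big].
\end{align*}
Here $T\le T'$ because $4b+5\le8+8b^2$ for all real $b$, and $M\le M'$ because $L_c^2\le L$.
\end{enumerate}
\end{rem}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of the result in Section \ref{sec:unc}}\label{sec:pf1}

\begin{proof}[\textbf{Proof of Theorem \ref{descent}}]
If a $\gamma$-strongly convex function has a subgradient of norm at most $\eta$ at a point, then its value there exceeds its minimum by at most $\eta^2/(2\gamma)$. Applying this to $-H_t(u^{t+1},\cdot)$ and then to $H_t(\cdot,w^{t+1})$ gives
\[
\Phi(u^{t+1})+\ell\|u^{t+1}-u^t\|^2-\frac{\eta_t^2}{2\sigma}\ \le\ H_t(u^{t+1},w^{t+1})\ \le\ H_t(u^t,w^{t+1})+\frac{\eta_t^2}{2\ell}\ \le\ \Phi(u^t)+\frac{\eta_t^2}{2\ell}.
\]
Summing over $t<j$ and using $\sum_t\eta_t^2\le\epsilon^2/2$ proves \eqref{desc}.

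Next, $\partial_yH=\partial_yH_t$ and $\partial_xH=\partial_xH_t-2\ell(x-u^t)$. At the output, the last term has norm at most $\epsilon/2$. Since $\eta_t\le\epsilon/2$, the output is $\epsilon$-stationary for $H$.
\end{proof}

\subsection{Proof of the result in Section \ref{sec:main}}\label{sec:pf2}

We work under the hypotheses of Theorem \ref{main}. The number $K\ge1$ is the first index with $\epsilon_K\le\varepsilon$, so
\begin{equation}\label{rho}
\varepsilon^{-1}\le\rho_K\le(\tau\varepsilon)^{-1}.
\end{equation}
If $\lambda\ge0$, $\rho>0$ and $\mu=[\lambda+\rho g]_+$, then a check of each component shows that
\begin{equation}\label{elem}
\rho[g]_+\le\mu\le\lambda+\rho[g]_+,\qquad \rho\langle\mu,g\rangle=\|\mu\|^2-\langle\mu,\lambda\rangle.
\end{equation}

The first lemma controls the multipliers of $d$.

\begin{lemma}\label{l1}
Every completed iteration $k$ of Algorithm \ref{alg2} satisfies
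\begin{equation}\label{key1}
\delta_d\|\lambda^{k+1}_\by\|+\rho_k^{-1}\|\lambda^{k+1}_\by\|\big(\|\lambda^{k+1}_\by\|-\|\lambda^k_\by\|\big)\le\Delta+D_\by.
\end{equation}
Consequently, the generated multipliers satisfy
\[
\text{\rm(a)}\ \ \|\lambda^k_\by\|^2\le\rho_kA,\qquad\quad
\text{\rm(b)}\ \ \|\lambda^{k+1}_\by\|\le r_\by\ \text{ if }\rho_k\ge4A/\delta_d^2.
\]
\end{lemma}

\begin{proof}
Write $(x,y,\mu)=(x^{k+1},y^{k+1},\lambda^{k+1}_\by)$. By Theorem \ref{descent} and \eqref{grad}, the concave function $F(x,\cdot)-\langle\mu,d(x,\cdot)\rangle$ has a supergradient of norm at most $\epsilon_k\le1$ at $y$. Comparing its values at $\hat y_x$ and $y$ gives
\[
-\langle\mu,d(x,\hat y_x)\rangle+\langle\mu,d(x,y)\rangle\le F(x,y)-F(x,\hat y_x)+D_\by\le\Delta+D_\by.
\]
On the left, the first term is at least $\delta_d\|\mu\|$. The second is at least $\rho_k^{-1}\|\mu\|(\|\mu\|-\|\lambda^k_\by\|)$ by \eqref{elem}. This proves \eqref{key1}.

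Statement (a) holds for $k=0$. Suppose that it holds for $k$. Since $b(b-b')\ge(b^2-b'^2)/2$ for real $b,b'$, inequality \eqref{key1} gives
\[
\|\mu\|^2\le\|\lambda^k_\by\|^2+2\rho_k(\Delta+D_\by)\le(2-\tau)\rho_kA\le\rho_{k+1}A.
\]
In case (b), statement (a) yields $\|\lambda^k_\by\|/\rho_k\le\delta_d/2$. The left side of \eqref{key1} is then at least $\delta_d\|\mu\|/2$, so $\|\mu\|\le r_\by$.
\end{proof}

Lemma \ref{l1}(a), together with $\|\lambda^k_\bx\|\le\Lambda$ and $\rho_k\ge1$, shows that
\begin{equation}\label{Lk}
L_c^2\le L_k\le\rho_kL.
\end{equation}
The second lemma bounds the penalty term of $c$ and the lengths of the proximal steps together.

\begin{lemma}\label{l2}
Suppose that Algorithm \ref{alg2} reaches iteration $k\le K$. Every iterate $u^j$ of its call to Algorithm \ref{alg1} satisfies
\begin{equation}\label{key2}
2P_k(u^j)+2L_k\sum_{t<j}\|u^{t+1}-u^t\|^2\le B+\frac{\epsilon_k^2}{2}\big(\sigma^{-1}+L_k^{-1}\big).
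\end{equation}
Consequently, this call stops within $\rho_k^3T$ steps.
\end{lemma}

\begin{proof}
We have $Q_k\ge0$, and $Q_k(x,\hat y_x)\le\|\lambda^k_\by\|^2/(2\rho_k)\le A/2$ by \eqref{elem} and Lemma \ref{l1}(a). Hence $\Phi=\max_y\AL_k(\cdot,y)$ satisfies
\[
F_{\rm low}-A/2\ \le\ \Phi-P_k\ \le\ F_{\rm hi}\qquad\text{on }\X.
\]
We may therefore replace $\Phi$ by $P_k$ in \eqref{desc} if we add $\Delta+A/2$ to the right side. By the choice of $u^0=x^k_{\rm init}$, followed by \eqref{elem} and \eqref{rho},
\[
2P_k(u^0)\le2\Delta+2P_k(\xnf)\le2\Delta+\rho_k^{-1}(\Lambda+\rho_k\sqrt\varepsilon)^2\le2\Delta+\Lambda^2+2\Lambda+\tau^{-1}.
\]
These two facts give \eqref{key2}.

If the stopping test fails in each of the first $j$ steps, then the left side of \eqref{key2} is at least $j\epsilon_k^2/(8L_k)$. With \eqref{Lk}, this gives $j+1\le8BL_k\rho_k^2+4L_k/\sigma+5\le\rho_k^3T$.
\end{proof}

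\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
(i) By Lemma \ref{l2}, iterations $0,\dots,K$ are completed in turn, and the algorithm then stops. Its output is $\epsilon_K$-stationary for $\AL_K$, so \eqref{grad} gives \eqref{kkt1} and \eqref{kkt2}.

For $\rho=\rho_K$, the relations \eqref{elem}, \eqref{rho} and $0\le\langle\mu,\lambda\rangle\le\|\mu\|\|\lambda\|$ imply
\[
\|[g]_+\|\le\varepsilon\|\mu\|,\qquad|\langle\mu,g\rangle|\le\varepsilon\|\mu\|\max\{\|\mu\|,\|\lambda\|\}.
\]
Thus \eqref{kkt3} and \eqref{kkt4} reduce to bounds on the multipliers. By \eqref{cond}, we have $\rho_K\ge\rho_{K-1}\ge\tau/\varepsilon\ge4A/\delta_d^2$. Lemma \ref{l1}(b) then gives $\|\lambda^K_\by\|\le r_\by$ and $\|\mu_\by\|\le r_\by$, which proves \eqref{kkt4}. As $\|\lambda^K_\bx\|\le\Lambda$, it remains to show that $\|\mu_\bx\|\le r_\bx$.

By \eqref{elem}, \eqref{key2}, \eqref{Lk} and \eqref{cond},
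\[
\rho_K\|[c(x)]_+\|^2\le2P_K(x)\le B+(\sigma^{-1}+L_c^{-2})/2\le\rho_K\theta^2.
\]
So Assumption \ref{a3}(i) supplies a unit vector $v$ at $x$. If $(\mu_\bx)_i>0$, then $c_i(x)>-\Lambda/\rho_K\ge-\theta$. Hence $\langle v,\nabla c(x)\mu_\bx\rangle\le-\delta_c\|\mu_\bx\|$.

Let $s\in\partial_xF(x,y)$ attain the distance in \eqref{kkt1}. For $z\in\X$, the number $\langle s,z-x\rangle$ is at most the directional derivative of $F(\cdot,y)$ at $x$ along $z-x$, and hence at most $L_F\|z-x\|$. This bound extends to the closed cone generated by $\X-x$, so $\langle s,v\rangle\le L_F$. Pairing the residual in \eqref{kkt1} with $v$ now yields
\[
\delta_c\|\mu_\bx\|\le-\langle v,\nabla c(x)\mu_\bx\rangle\le\langle s,v\rangle+L_d\|\mu_\by\|+\varepsilon\le L_F+L_dr_\by+1=\delta_cr_\bx.
\]

(ii) Consider step $t$ of the call to Algorithm \ref{alg1} in iteration $k$. There $H_t=F-Q_k+R$, where $R(x)=P_k(x)+L_k\|x-u^t\|^2$ does not depend on $y$. By \eqref{elem} and Lemma \ref{l1}(a), we have $0\le Q_k\le A+\rho_kd_{\rm hi}^2$. Therefore
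\[
\min_x\max_yH_t\le F_{\rm hi}+\min_\X R,\qquad \inf_{\X\times\Y}H_t\ge F_{\rm low}-A-\rho_kd_{\rm hi}^2+\min_\X R,
\]
and \eqref{cost} applies with $\omega=\rho_k(\Delta+A+d_{\rm hi}^2)$.

The function $G$ is nondecreasing in both arguments. When both are multiplied by $\rho\ge1$, the four factors in \eqref{G} grow by at most $\rho^{1/2}$, $\rho$, $\rho^2$ and $\rho^{3/2}$, respectively. So \eqref{Lk} gives $G(L_k,\omega)\le\rho_k^5M$, and likewise $\kappa(L_k)\le\rho_k^{1/2}\kappa(L)$. Since $t+1\le\rho_k^3T$, the argument of the logarithm in \eqref{cost} is at most $\rho_k^{13}MT^2$.

Iteration $k$ thus consists of at most $\rho_k^3T$ steps, each of cost at most $3397\rho_k^{1/2}\kappa(L)\Gamma$. By \eqref{grad}, an evaluation of $\nabla h$ takes one evaluation of each of $\nabla f$, $\nabla c$ and $\nabla d$. Finally, \eqref{rho} gives
\[
\sum_{k=0}^K\rho_k^{7/2}\le\frac{\rho_K^{7/2}}{1-\tau^{7/2}}\le\frac{(\tau\varepsilon)^{-7/2}}{1-\tau^{7/2}},
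\]
so the total is at most $N$.
\end{proof}

\begin{rem}
Inequality \eqref{key1} also gives $\|\lambda^{k+1}_\by\|\le\max\{\|\lambda^k_\by\|,r_\by/2\}$ for every $k$. If $\|\lambda^0_\by\|\le r_\by$, for example if $\lambda^0_\by=0$, then all multipliers of $d$ have norm at most $r_\by$. In that case the last term in \eqref{cond} can be omitted.
\end{rem}

\appendix

\section{The solver for strongly-convex-strongly-concave minimax problems}\label{app}

The solver $\cS$ is \cite[Algorithm 1]{LM0}, which is the optimal method of Kovalev and Gasnikov \cite{KG} equipped with a stopping test. Running it from $(u,w)$ means taking $\bar z^0=-\sigma_xu$ and $\bar y^0=w$ in the notation of \cite{LM0}. We use it only through the following guarantee.

\begin{thm}[{\cite[Theorem 1]{LM0}}]
Let $p$ and $q$ be as in Assumption \ref{a1}. Let $\bar H=\bar h+p-q$, where $\bar h$ is $\sigma_x$-strongly convex in $x$, $\sigma_y$-strongly concave in $y$ and $\bar L$-smooth on $\X\times\Y$. Put
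\begin{gather*}
\bar\alpha=\min\{1,\sqrt{8\sigma_y/\sigma_x}\},\qquad \bar\omega=\min_x\max_y\bar H-\inf_{\X\times\Y}\bar H,\\
\bar\delta=(2+\bar\alpha^{-1})\sigma_xD_\bx^2+\max\{2\sigma_y,\bar\alpha\sigma_x/4\}D_\by^2,\\
\bar G=4\max\left\{\frac1{2\sigma_x},\min\left\{\frac1{2\sigma_y},\frac4{\bar\alpha\sigma_x}\right\}\right\}\left(\frac{\bar L^2}{\min\{\sigma_x,\sigma_y\}}+\bar L\right)^2\big(\bar\delta+2\bar\alpha^{-1}\bar\omega\big).
\end{gather*}
For any $\eta>0$ and any starting point in $\X\times\Y$, the solver returns an $\eta$-stationary point of $\bar H$. It evaluates each of $\nabla\bar h$ and the proximal operators of $p$ and $q$ at most
\[
\Big(\big\lceil96\sqrt2\,(1+8\bar L/\sigma_x)\big\rceil+2\Big)\,\Big\lceil\max\big\{2,\sqrt{\sigma_x/(2\sigma_y)}\big\}\log\big(\bar G\eta^{-2}\big)\Big\rceil_+
\]
times.
\end{thm}

To obtain \eqref{cost}, take $\bar H=H_t$ and $(\sigma_x,\sigma_y,\bar L,\eta)=(\ell,\sigma,3\ell,\eta_t)$. The leading factor is $\lceil2400\sqrt2\rceil+2=3397$. We have $\bar\alpha=1/a(\ell)$, and the maximum in the definition of $\bar G$ is at most $4a(\ell)/\ell$. Hence $4\bar G\le G(\ell,\omega)$ whenever $\omega\ge\bar\omega$. Since $\eta_t^{-2}=4(t+1)^2\epsilon^{-2}$, this gives \eqref{cost}.

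\begin{thebibliography}{99}

\bibitem{CZZZ}
Q.~Cao, S.~Zeng, J.~Zhang, and Y.~Zhou.
\newblock A single-loop penalty-based algorithm for stochastic minimax optimization with nonlinear coupled constraints.
\newblock arXiv:2605.01246, 2026.

\bibitem{DWZ}
Y.-H. Dai, J.~Wang, and L.~Zhang.
\newblock Optimality conditions and numerical algorithms for a class of linearly constrained minimax optimization problems.
\newblock {\em SIAM Journal on Optimization}, 34(3):2883--2916, 2024.

\bibitem{KMM}
W.~Kong, J.~G. Melo, and R.~D.~C. Monteiro.
\newblock Iteration complexity of a proximal augmented Lagrangian method for solving nonconvex composite optimization problems with nonlinear convex constraints.
\newblock {\em Mathematics of Operations Research}, 48(2), 2023. arXiv:2008.07080.

\bibitem{KG}
D.~Kovalev and A.~Gasnikov.
\newblock The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization.
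\newblock {\em Advances in Neural Information Processing Systems}, 35:14691--14703, 2022.

\bibitem{LJJ}
T.~Lin, C.~Jin, and M.~I. Jordan.
\newblock Near-optimal algorithms for minimax optimization.
\newblock In {\em Conference on Learning Theory}, pages 2738--2779, 2020.

\bibitem{LM0}
Z.~Lu and S.~Mei.
\newblock A first-order augmented Lagrangian method for constrained minimax optimization.
\newblock {\em Mathematical Programming}, 213:1063--1104, 2025. arXiv:2301.02060.

\bibitem{LM}
Z.~Lu and S.~Mei.
\newblock A first-order method for nonconvex-strongly-concave constrained minimax optimization.
\newblock arXiv:2512.22909, 2025.

\bibitem{THZ}
I.~Tsaknakis, M.~Hong, and S.~Zhang.
\newblock Minimax problems with coupled linear constraints: Computational complexity and duality.
\newblock {\em SIAM Journal on Optimization}, 33(4):2675--2702, 2023.

\bibitem{Wu}
W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin.
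\newblock Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization.
\newblock arXiv:2610.00229, 2026.

\bibitem{XY}
Y.~Xu and X.~Ying.
\newblock First-order methods for solving convex (strongly) concave minimax problems with functional constraints.
\newblock arXiv:2606.19050, 2026.

\bibitem{ALDER}
H.~Zhang, M.~Zhang, Z.~Xu, and Y.-H. Dai.
\newblock ALDER: A single-loop augmented-Lagrangian damped extragradient method for nonconvex--concave minimax problems with nonlinear coupled constraints.
\newblock arXiv:2611.00691, 2026.

\bibitem{ZYGKH}
S.~Zhang, J.~Yang, C.~Guzm\'an, N.~Kiyavash, and N.~He.
\newblock The complexity of nonconvex-strongly-concave minimax optimization.
\newblock In {\em Uncertainty in Artificial Intelligence}, 2021. arXiv:2103.15888.

\end{thebibliography}
\end{document}
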